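\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Unif}{\operatorname{Unif}}

\title{The $p$-th moment of a random walk and its signature below degree $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ni showed that the $p$-th moment of the increments of a stream is a linear functional of its lead-lag signature of degree $p$. We study what remains of this moment at a fixed degree $n<p$ as the length $L$ tends to infinity. The increments are i.i.d., and their law has all moments and dominates a multiple of Lebesgue measure on a cube. For $p=2k\ge4$ and $k\le n<2k$, the asymptotic minimax relative squared error, over all functions of the signature of the time-stamped stream, is exactly $2/(N+1)$. Here $N$ counts the words of weight at most $n-k$; in dimension one $N=1,3,8,21,\dots$. Without time stamps the formula holds for walks of non-zero mean, with another count and another normalisation. For $n<p/2$, the number of streams needed to separate two laws whose moments first differ at order $p$ is of exact order $L^{\lceil p/n\rceil-2}$.
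\end{abstract}

\section{Introduction}
By \cite[Theorem 4.1]{Ni}, the power sum $\sum_i x_i^p$ of the increments of a stream can be read off its lead-lag signature truncated at degree $p$. This paper asks how far the degree can be lowered if arbitrary functions of the signature are allowed and the stream is a long random walk, as it is in the examples of \cite{Ni}. The degree $n$ is fixed and the length $L$ tends to infinity. The law of the increments has all moments and dominates a multiple of Lebesgue measure on a cube, so lattice walks are not covered. We establish three points.
\begin{enumerate}
\item Given the moments of order at most $n$, the signature of degree $n$ is asymptotically equivalent to an explicit finite Gaussian sample, whose covariances involve the moments up to order $2n$. For centred walks without time stamps and odd $n$, we only place it between two such samples (Theorem \ref{thm:experiment}).
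\item An even moment of order $p\ge4$ can be estimated from any degree above $p/2$, if the walk is time-stamped or has non-zero mean. The optimal error can be computed, and it is positive up to degree $p-1$ (Theorem \ref{thm:main}).
\item Below degree $p/2$, a difference that first appears in the moments of order $p$ moves the law of the signature by exactly the order $L^{1-\lceil p/n\rceil/2}$ in Hellinger distance (Theorem \ref{thm:rate}).
\end{enumerate}
Our main result is Theorem \ref{thm:main}. For the tenth moment of a one-dimensional time-stamped walk, for instance, it gives the minimax relative squared errors
\[
1,\quad \tfrac12,\quad \tfrac29,\quad \tfrac1{11},\quad \tfrac1{28},\quad 0
\qquad\text{at the degrees } 5,6,7,8,9,10 .
\]

Exact formulae for moments in terms of the lead-lag signature are given in \cite{Ni,CK}, and the algebra of iterated sums that we use is developed in \cite{DET}. The closest probabilistic work is that of B\'enard and Breuillard \cite{BB1,BB2}, who prove central and local limit theorems for non-centred walks on nilpotent Lie groups. The truncated signature is such a walk. Their Corollary 1.5 in \cite{BB1} characterises the pairs of walks that become close on convex sets, and so already accounts for a qualitative change at $2n=p$. Their Berry--Esseen bound is of order $L^{-1/2}$ for smooth test functions; Edgeworth expansions for centred walks with a density are due to Alexopoulos \cite{Al}. What we add is the reduction of the non-Gaussian limit to a Gaussian experiment, the exact minimax error, and the exact Hellinger rate.

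Several tools are borrowed. The splitting and integration by parts in the Appendix follow Nourdin and Poly \cite{NP} and Bally and Caramellino \cite{BC}. Estimating a sum of squares from a few weighted sums is the idea behind the sketch of \cite{AMS} and the variance estimator of \cite{Ph2}. Making a stochastic integral conditionally Gaussian by an orthogonal projection is standard in cointegration \cite{Ph1}.

\section{Notation and Preliminaries}
\subsection{Signatures and iterated sums}
Consider a stream with increments $x_1,\dots,x_L\in\R^d$. Its lead-lag transformation \cite{FHL,Ni} is the piecewise linear path in $\R^d\times\R^d$ which starts at $0$ and has the successive increments $(x_1,0),(0,x_1),\dots,(x_L,0),(0,x_L)$. We treat two cases together.
\begin{itemize}
\item In the \emph{plain case}, $S^n$ is the signature of this path truncated at degree $n$, and $\cA$ is the algebra of polynomials on $\R^d$ that vanish at $0$.
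\item In the \emph{time-stamped case}, $S^n$ is the same object for the stream with increments $(1,x_i)\in\R^{d+1}$, and $\cA$ is the algebra of all polynomials on $\R^d$.
\end{itemize}
For $j\ge1$ let $\cA_j$ consist of the elements of $\cA$ of degree at most $j$. The \emph{weight} of $f\in\cA$ is the least $j\ge1$ with $f\in\cA_j$.

\begin{definition}[Iterated sums]
A word $w=(f_1,\dots,f_m)$ has length $m$, and its weight $\|w\|$ is the sum of the weights of its letters. We put $\Sigma^\emptyset_{i,i'}=1$ and
\[
\Sigma^w_{i,i'}=\sum_{i<i_1<\dots<i_m\le i'}f_1(x_{i_1})\cdots f_m(x_{i_m}),\qquad \Sigma^w=\Sigma^w_{0,L}.
\]
Let $N_r$ be the number of words of weight at most $r$, the empty word included, whose letters are monomials in $\cA$.
\end{definition}

With $e=0$ in the plain case and $e=1$ in the time-stamped case,
\[
\sum_{r\ge0}N_rt^r=\frac1{(1-t)\bigl(2-(1-t)^{-d}-et\bigr)} .
\]
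For $d=1$ this gives $N_r=2^r$ and the Fibonacci numbers $N_r=F_{2r+2}$ respectively.

Iterated sums satisfy Chen's identity $\Sigma^w_{i,i''}=\sum_{w=uv}\Sigma^u_{i,i'}\Sigma^v_{i',i''}$. They also satisfy a \emph{product rule}, obtained by sorting the indices: $\Sigma^u\Sigma^v$ is the sum of $\Sigma^w$ over the shuffles $w$ of $u$ and $v$, plus terms in which some letters of $u$ are multiplied by letters of $v$. The latter words are shorter and have weight at most $\|u\|+\|v\|$.

The next lemma is the form of Ni's theorem that we need.

\begin{lemma}\label{lem:span}
The linear functionals of $S^n$ are exactly the linear combinations of the $\Sigma^w$ with $\|w\|\le n$.
\end{lemma}
\begin{proof}
The time-stamped case follows from the plain case in dimension $d+1$. In the plain case, Chen's identity for the $2L$ segments expands every coordinate of level $j$ into iterated sums of weight $j$.

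Conversely, let $B$ be the lag component and $D$ the lead minus the lag. For a monomial $x^\alpha$ choose $l$ with $\alpha_l>0$ and put $dU^\alpha=|\alpha|D^{\alpha-e_l}dB^{(l)}$. This vanishes while the lead moves. On the $i$-th lag segment, parametrised by $t\in[0,1]$, it equals $x_i^\alpha|\alpha|(1-t)^{|\alpha|-1}dt$. Hence the iterated integral of $U^{\alpha^1},\dots,U^{\alpha^m}$ is $\Sigma^{(x^{\alpha^1},\dots,x^{\alpha^m})}$ plus a combination of iterated sums of shorter words of the same weight. By the shuffle product property, this integral is a linear functional of level $\sum_j|\alpha^j|$ of the signature. Induction on $m$ concludes.
\end{proof}

\subsection{Lyndon words}
We use three facts about Lyndon words in an ordered alphabet \cite[Chapters 5 and 6]{Re}.
\begin{enumerate}
\item[(L1)] A Lyndon word begins with its smallest letter.
\item[(L2)] Every word is a shuffle polynomial in Lyndon words, homogeneous in each letter (Radford's theorem).
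\item[(L3)] For each Lyndon word $w$ there is a Lie monomial equal to $w$ plus a combination of lexicographically larger words of the same length.
\end{enumerate}
Reversal of words preserves the shuffle product and preserves Lie monomials up to sign. It will be convenient to work with reversed Lyndon words.

\section{A random walk and the signature of its lead-lag transformation}
Let $\cM$ be the set of laws $\mu$ on $\R^d$ which have all moments and satisfy $\mu\ge\eta\Unif(Q)$ for some $\eta>0$ and some cube $Q$. From now on the increments are i.i.d. We write $\mu(f)=\int f\,d\mu$. For $\mu\in\cM$ the form $\mu(fg)$ is an inner product on polynomials, and orthogonality refers to it.

\subsection{Normalised coordinates}
Fix $\mu\in\cM$ with mean $\bar x$. We choose a \emph{clock} $\tau\in\cA$ with $\mu(\tau)=1$, of the least possible weight $\kappa$. In the time-stamped case $\tau=1$. In the plain case $\tau=\langle\bar x,x\rangle/|\bar x|^2$ if $\bar x\ne0$, and $\tau=|x|^2/\mu(|x|^2)$ if $\bar x=0$. Thus $\kappa=2$ in the last situation and $\kappa=1$ otherwise. We assume $n\ge\kappa$. Put
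\[
H_0=0,\qquad H_j=\{f\in\cA_j:\mu(f)=0\}\quad(1\le j<n),
\]
and let $H_n$ be the space of \emph{all} centred polynomials of degree at most $n$.

Our alphabet consists of $\tau$ and the \emph{centred letters}, which form a basis of $\cA\cap H_n$ containing a basis of each $H_j$ with $j<n$. The letters of weight at most $j$ form a basis of $\cA_j$, so for $r\le n$ there are again $N_r$ words of weight at most $r$. We order the alphabet so that heavier letters are smaller. The \emph{order} $o(w)$ of a word counts $1$ for each centred letter and $2$ for each $\tau$.

\begin{definition}
Let $\Lambda$ be the set of reversed Lyndon words of weight at most $n$ other than $(\tau)$. In the plain case we add to $\Lambda$ the one-letter word $(\tau-1)$, of order $1$. We put
\[
Z_L^w=L^{-o(w)/2}\Sigma^w,\qquad Z_L=(Z^w_L)_{w\in\Lambda}.
\]
\end{definition}

By (L2), the product rule and induction on the length, each $\Sigma^w$ with $\|w\|\le n$ is a polynomial in $L$ and the $\Sigma^v$ with $v\in\Lambda$ no longer than $w$. So by Lemma \ref{lem:span}, $S^n$ and $Z_L$ are functions of each other. These functions, like all the choices above, depend only on $L$ and the moments of $\mu$ of order at most $n$.

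We also let the law vary with $L$, keeping the alphabet fixed. A sequence $(\mu_L)$ is \emph{admissible with drift $\beta$} if $\mu_L\ge\eta\Unif(Q)$ for fixed $\eta$ and $Q$, every moment of $\mu_L$ tends to that of $\mu$, and $\sqrt L\,\mu_L(h)\to\beta(h)$ for $h\in H_n$. Let $W_t(h)$, linear in $h\in H_n$, be a Brownian motion with mean $t\beta(h)$ and covariance $t\mu(hh')$. Let $I^w_t$ be the iterated It\^o integral over $[0,t]$ in which a centred letter $h$ stands for $dW(h)$ and $\tau$ stands for $dt$. Put $Z=(I^w_1)_{w\in\Lambda}$.

Donsker's theorem applies to the one-letter sums. They are martingales bounded in $L^2$ plus processes of bounded expected variation, and for such integrators, joint convergence with the integrands implies convergence of the stochastic integrals \cite[Theorem 2.2]{KP}. By induction on the length,
\begin{equation}\label{eq:donsker}
\bigl(L^{-o(w)/2}\Sigma^w_{0,\lfloor Lt\rfloor}\bigr)_{t\le1}\Longrightarrow (I^w_t)_{t\le1},
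\end{equation}
jointly for finitely many words. A lower bound against all measurable functions of the signature needs the following stronger statement, which is proved in the Appendix.

\begin{lemma}\label{lem:tv}
Along an admissible sequence, $Z_L$ converges to $Z$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:indep}
Almost surely, the functions $t\mapsto I^w_t$ on $[0,1]$, indexed by the words in the alphabet, are linearly independent.
\end{lemma}
\begin{proof}
Along a suitable fixed sequence of partitions, almost surely all the covariations $[I^w,W(h)]$ are pathwise limits. On this event suppose that a finite sum $\sum\lambda_wI^w$ vanishes identically, and use induction on its maximal length. At $t=0$ we get $\lambda_\emptyset=0$. The covariance of $W$ is invertible, so taking covariations gives $\sum_u\lambda_{(u,h)}I^u=0$ for each centred letter $h$. Hence all $\lambda_{(u,h)}$ vanish. Differentiating what remains gives $\sum_u\lambda_{(u,\tau)}I^u=0$, so all $\lambda_{(u,\tau)}$ vanish too.
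\end{proof}

\subsection{The equivalent Gaussian sample}
List the words as $w_1=\emptyset,w_2,\dots$ with non-decreasing weights $r_i=\|w_i\|$. For $2r_i<n$ let $G_i$ be independent centred Gaussian linear forms, with $G_i$ defined on $H_{n-r_i}$ and
\[
\E[G_i(h)G_i(h')]=\mu(hh').
\]
Put $\mathbf G=(G_i)_{2r_i<n}$ and $\mathbf G'=(G_i)_{2r_i+\kappa\le n}$. These coincide if $\kappa=1$ or if $n$ is even. In $\mathbf G$, a centred letter of weight $k>n/2$ is observed exactly $N_{n-k}$ times.

\begin{theorem}[Limit experiment]\label{thm:experiment}
Fix the moments of order at most $n$, with $n\ge\kappa$. There are Markov kernels $\mathsf K_L,\mathsf K_L'$, depending only on these moments, such that for every $\mu\in\cM$ having them the following hold, up to an error $o(1)$ in total variation.
\begin{enumerate}
\item[(a)] $\mathsf K_L$ maps the law of $\mathbf G$ to the law of $S^n$. This remains true along an admissible sequence whose drift $\beta$ vanishes on $H_{\lfloor n/2\rfloor}$, if $G_1$ is replaced by $G_1+\beta$.
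\item[(b)] $\mathsf K'_L$ maps the law of $S^n$ to the law of $\mathbf G'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call an object \emph{known} if it depends on $\mu$ and $\beta$ only through the fixed moments. By Lemma \ref{lem:tv} it suffices to find known kernels from $\mathbf G$ to $Z$ and from $Z$ to $\mathbf G'$. Put $q=\lfloor n/2\rfloor$, and let $\cF_r$ be generated by the paths $W(h)$, $h\in H_r$. All indices $i$ below satisfy $2r_i<n$, so that $r_i\le q<n-r_i$.

\emph{Step 1: the sample.} By Lemma \ref{lem:indep}, the Gram--Schmidt procedure in $L^2[0,1]$ gives orthonormal functions $\varphi_i=\sum_{j\le i}a_{ij}I^{w_j}$. Here $\varphi_1=1$, $a_{ii}\neq0$, and $a_{ij}$ is $\cF_{r_i}$-measurable. Define
\begin{equation}\label{eq:Y}
Y_i(h)=\sum_{j\le i}a_{ij}\int_0^1I^{w_j}_t\,dW_t(h),\qquad h\in H_{n-r_i}.
\end{equation}
The orthogonal complement $E_i=H_{n-r_i}\ominus H_{r_i}$ is known, since it is defined by moments of order at most $n$. Let $\mathbf Y=(Y_i|_{E_i})_i$.

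For $r\le q$, the restriction of $W$ to $H_n\ominus H_r$ is independent of $\cF_r$. Conditioning on $\cF_r$ and using orthonormality, we obtain the following.
\begin{quote}
$(*)$ The restrictions of $Y_i$ to $H_{n-r_i}\ominus H_r$, for $r_i\le r$, are independent of each other and of $\cF_r$. They are Gaussian with covariance $\mu(hh')$. The mean is $\beta$ for $i=1$ and $0$ otherwise.
\end{quote}
If $r_j<r$, then $Y_j$ is determined by $\cF_r$ and its restriction in $(*)$. So the forms $Y_i|_{E_i}$ with $r_i=r$ are independent of all the $Y_j$ with $r_j<r$. By induction on $r$, $\mathbf Y$ has the law of $(G_i|_{E_i})_i$, with the shift $\beta$ in the first entry.

\emph{Step 2: from $\mathbf G$ to $Z$.} By $(*)$ with $r=q$, the vector $\mathbf Y$ splits into an $\cF_q$-measurable part $\mathbf Y^0=(Y_i|_{H_q\ominus H_{r_i}})_i$ and a part independent of $\cF_q$. Hence the conditional law of the path $W|_{H_q}$ given $\mathbf Y$ is its conditional law given $\mathbf Y^0$. That law is known, because $2q\le n$ and $\beta|_{H_q}=0$. So a known kernel produces $(W|_{H_q},\mathbf Y)$ from $\mathbf G$.

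It remains to see that $Z$ is a known function of this pair. This is clear for words made of $\tau$ and letters of $H_q$. If a word of $\Lambda$ contains a centred letter $h$ of weight above $q$, the rest of the word has weight at most $n-q-1\le q$. By (L1) the word is then $(w_i,h)$ with $h\in H_{n-r_i}$. The extra word $(\tau-1)$ has this form with $i=1$. The pair determines the $a_{ij}$, and it determines each $Y_j$ on $H_{r_j}\oplus E_j=H_{n-r_j}$. Inverting the triangular system \eqref{eq:Y} gives $I_1^{(w_i,h)}$.

\emph{Step 3: from $Z$ to $\mathbf G'$.} By It\^o's formula, $I^uI^v$ is given by the shuffles of $u$ and $v$, plus shorter words in which pairs of centred letters $h,h'$ are replaced by $\mu(hh')\tau$. This does not increase the weight, and the coefficients are known if $\|u\|+\|v\|\le n$. By (L2), every $I^w_1$ with $\|w\|\le n$ is therefore a known polynomial in $Z$. If $2r_i+\kappa\le n$, so are the Gram entries $\int_0^1I^{w_j}_tI^{w_l}_tdt$ for $j,l\le i$. Thus $Y_i|_{E_i}$ is a known function of $Z$. We extend it to $H_{n-r_i}$ by an independent Gaussian form on $H_{r_i}$, whose covariance is known.
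\end{proof}

\begin{remark}\label{rem:classify}
Let $n\ge2$, and let the moments of $\mu,\nu\in\cM$ first differ at order $p$. The total variation distance between the two laws of $S^n$ tends to $0$ if $n<p/2$, by (a). It tends to $1$ if $n\ge p$, by the law of large numbers. For $p/2\le n<p$ it stays away from $0$ and $1$ for large $L$, since the two laws of $G_1$ differ and the two laws of $\mathbf G$ are non-degenerate. When $\mathbf G=\mathbf G'$, its limit is the distance between the two laws of $\mathbf G$.
\end{remark}

\section{The Case of Degree at Least $p/2$}
Let $p=2k$ with $k\ge2$, and let $y(x)=(x^{(1)})^k$. We wish to recover the empirical moment
\[
\theta_L=\frac1L\sum_{i=1}^L\bigl(x_i^{(1)}\bigr)^{2k},\qquad\text{whose limit is }\theta(\mu)=\mu(y^2).
\]
Let $\cM_1$ be the set of $\mu\in\cM$ with $\kappa=1$. This is all of $\cM$ in the time-stamped case, and the laws of non-zero mean in the plain case. We measure errors in units of
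\[
\sigma(\mu)=\max\{\theta(\mu),s(\mu)\},\qquad s(\mu)=\min\bigl\{\mu((y-g)^2):g\in\cA_1,\ \mu(g)=\mu(y)\bigr\}.
\]
In the time-stamped case $g$ may be constant, so $\sigma=\theta$ and the error is simply the relative error.

\begin{definition}[Asymptotic risk]
An estimator of degree $n$ is a sequence $T=(T_L)$ of measurable functions of $S^n$, not depending on $\mu$. Its risk is
\[
\mathcal R(T,\mu)=\sup_{C>0}\ \limsup_{L\to\infty}\ \E\Bigl[C\wedge\Bigl(\frac{T_L-\theta_L}{\sigma(\mu)}\Bigr)^2\Bigr].
\]
\end{definition}
If the normalised error converges in law, the risk is the second moment of its limit. By the law of large numbers, $\theta_L$ may be replaced by $\theta(\mu)$.

\begin{lemma}[An estimator]\label{lem:upper}
Let $k<n<2k$ and $N=N_{n-k}$. There is an estimator of degree $n$ with $\mathcal R(T,\mu)\le2/(N+1)$ for every $\mu\in\cM_1$.
\end{lemma}
\begin{proof}
Put $r=n-k$, so that $2r+1\le n$. Let $g\in\cA_r$ be the unique element for which $h=y-g$ is centred and orthogonal to $H_r$. It minimises $\mu((y-g)^2)$ subject to $\mu(g)=\mu(y)$, so
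\[
\mu(h^2)\le s(\mu),\qquad \theta(\mu)=\mu(2yg-g^2)+\mu(h^2).
\]
The linear system defining $g$ involves only moments of order at most $n$, and $g$ and $\tau$ depend continuously on them. Let $\hat g$, $\hat h=y-\hat g$ and $\hat\tau$ be defined in the same way from the empirical law $\hat\mu$ of the increments. For the $N$ monomial words $w,w'$ of weight at most $r$ put
\[
M_{ww'}=\sum_i\Sigma^w_{0,i-1}\Sigma^{w'}_{0,i-1}\,\hat\tau(x_i),\qquad b_w=\sum_i\Sigma^w_{0,i-1}\,\hat h(x_i),
\]
and define
\begin{equation}\label{eq:T}
T_L=\hat\mu(2y\hat g-\hat g^2)+\frac{b^{\top}M^{-1}b}{N+1},
\end{equation}
with $T_L=0$ if anything is undefined. Only iterated sums of weight at most $n$ occur, so $T_L$ is a function of $S^n$.

The quadratic form in \eqref{eq:T} is unchanged by a change of basis. We may therefore use the words $w_1,\dots,w_N$ of the alphabet of $\mu$, with the index $w$ scaled by $L^{-(o(w)+1)/2}$. Write $\hat h=h+h'+\varepsilon\tau$ with $h'\in H_r$. Then $h'\to0$ in probability, and $\hat\mu(\hat h)=0$ gives $\sqrt L\,\varepsilon=-Z_L^{(h)}+o_{\PP}(1)$. By \eqref{eq:donsker} and the argument for it, the scaled entries converge jointly in law:
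\[
M_{ww'}\Rightarrow\int_0^1I^w_tI^{w'}_tdt,\qquad b_w\Rightarrow\int_0^1I^w_t\,dW_t(h)-W_1(h)\int_0^1I^w_tdt .
\]
In the orthonormal basis $\varphi_1=1,\varphi_2,\dots,\varphi_N$ this gives $b^\top M^{-1}b\Rightarrow\sum_{i=2}^NY_i(h)^2$. Since $h\in E_i$ for $i\le N$, Step 1 of the proof of Theorem \ref{thm:experiment} yields
\begin{equation}\label{eq:chi}
T_L-\theta_L\Longrightarrow\mu(h^2)\Bigl(\frac{\chi^2_{N-1}}{N+1}-1\Bigr).
\end{equation}
The bracket has second moment $(2(N-1)+4)/(N+1)^2=2/(N+1)$.
\end{proof}

For the lower bound we vary the moment of order $2k$ and introduce two disturbances. An unknown $k$-th moment makes $G_1$ useless. Rare large increments drown the polynomials of degree above $k$.

\begin{lemma}[A lower bound]\label{lem:lower}
Let $k\le n<2k$ and $N=N_{n-k}$. Every estimator of degree $n$ satisfies $\sup_{\mu\in\cM_1}\mathcal R(T,\mu)\ge2/(N+1)$.
\end{lemma}
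\begin{proof}
Fix $c<c'<2/(N+1)$, and let $g_1,\dots,g_N$ be independent standard normal variables.

\emph{Step 1: a Gaussian problem.} Consider estimating $v>0$ from $\sqrt v\,(g_2,\dots,g_N)$ with the loss $(T/v-1)^2$. If $1/v$ has a Gamma prior of shape $a$, its posterior is Gamma of shape $a+(N-1)/2$. The least posterior risk is then $1/(a+(N+1)/2)$, which exceeds $c'$ for small $a$.

Now restrict the prior to $[1/C,C]$ and truncate the loss at $C$. The unnormalised posterior risks are continuous in $T\in[0,\infty]$ and increase with $C$. By compactness their minima increase to the previous minimum. By monotone convergence there are $C$ and a prior $\pi$ on a compact interval $[v_0,v_1]$ whose Bayes risk for the loss $C\wedge(T/v-1)^2$ exceeds $c'$. By scale invariance we may keep $C$ and take $v_0$ as large as we wish.

\emph{Step 2: a family of laws.} Let $\nu_0$ be uniform on $[0,1]^d$. For a polynomial $f$ let $\ell(f)$ and $\ell_2(f)$ be the coefficients of the monomials $y$ and $y^2$. Every linear form on polynomials of degree at most $2k$ is represented by a polynomial density with respect to $\nu_0$, which depends linearly on the form. Let the signed measure $\zeta$ represent $\ell$, and choose $m_0>0$ such that $2m_0\zeta$ has density at most $1/4$ in modulus.

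The measure $A^{-2k}\delta_{Ae_1}$ represents $\ell_2$ up to $O(1/A)$. Adding a polynomial density of size $O(1/A)$ gives a signed measure $\xi$ that represents $\ell_2$ exactly. Take $A$ so large that this density is at most $1/(4v_1)$ in modulus. For $|m|\le2m_0$ and $0\le v\le v_1$, the measure $\nu_{m,v}=\nu_0+m\zeta+v\xi$ lies in $\cM$ and has the mean of $\nu_0$. Moreover
\begin{equation}\label{eq:rankone}
\nu_{m,v}(ff')=\nu_{m,0}(ff')+v\,\ell(f)\ell(f')\qquad(\deg f,\deg f'\le k).
\end{equation}
For large $R$ put $\varepsilon=R^{-2k-1/2}$ and
\[
\mu_{m,v}=(1-\varepsilon)(\nu_0+v\xi)+m\zeta+\varepsilon\Unif([-R,R]^d)\in\cM_1 .
\]
Its moments of order at most $n$ do not depend on $v$. As $R\to\infty$, its moments of order at most $2k$ tend uniformly to those of $\nu_{m,v}$.

By \eqref{eq:rankone}, $\theta(\nu_{m,v})-v$ and $\sigma(\nu_{m,v})-v$ are bounded independently of $m$, $v$ and $A$. So if first $v_0$ and then $R$ are large, the losses $C\wedge((T-\theta)/\sigma)^2$ at $\mu_{m,v}$ and $C\wedge(T/v-1)^2$ differ by less than $c'-c$, for all $T$ and all $v\in[v_0,v_1]$. We use the second loss from now on.

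\emph{Step 3: the limit experiment of this family.} Fix $|m|\le m_0$. For $u\in\R$ the sequence $\mu_{m+u/\sqrt L,\,v}$ is admissible with drift $u\ell$. This drift vanishes on $H_{\lfloor n/2\rfloor}$ because $k>n/2$. So Theorem \ref{thm:experiment}(a) applies, with one kernel for all $(u,v)$. We claim that for large $U$ and $R$, and for all such $m$, the Bayes risk of estimating $v$ from $\mathbf G$ under the prior $\Unif([-U,U])\otimes\pi$ exceeds $c'$.

The risk can only decrease if each $G_i$ is extended to all polynomials of degree at most $n-r_i$, with covariance $\mu_{m,v}(ff')$ and with mean $u\ell$ for $i=1$. Use the monomial basis, and divide each coordinate $x^\alpha$ with $|\alpha|>k$ by $\sqrt\varepsilon R^{|\alpha|}$. These coordinates are centred. Their covariance matrix tends to the Gram matrix of the same monomials under $\Unif([-1,1]^d)$, and their covariances with the other coordinates are $O(R^{-1/4})$.

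Hence, as $R\to\infty$, the observation converges in total variation, uniformly in $(m,u,v)$. In the limit the coordinates of degree above $k$ are independent noise, and the others have the covariance \eqref{eq:rankone}. For $i>N$ we have $n-r_i<k$, so $\ell$ vanishes on the domain of $G_i$. The limit can therefore be simulated from
\[
(u+\sqrt v\,g_1,\ \sqrt v\,g_2,\ \dots,\ \sqrt v\,g_N)
\]
by multiplying each entry by $\ell$ and adding noise whose law is free of $(u,v)$. For $u$ uniform on $[-U,U]$, the law of the first entry is within $O(\sqrt{v_1}/U)$ in total variation of a law free of $v$. The claim now follows from Step 1.

\emph{Step 4: a single law.} Let $\rho_L(m,v)\in[0,C]$ be the expected loss of $T_L$ under $\mu_{m,v}$. By Step 3 and dominated convergence, for each $|m|\le m_0$,
\[
\liminf_L\ \frac1{2U}\int\!\!\int_{-U}^U\rho_L(m+u/\sqrt L,v)\,du\,\pi(dv)\ge c'.
\]
Average over $m\in[-m_0,m_0]$ and apply Fatou's lemma. The shift by $u/\sqrt L$ changes this average by $O(L^{-1/2})$, so the average of $\rho_L(m,v)$ over $m$ and $v$ has lower limit at least $c'$. By the reverse Fatou lemma, $\limsup_L\rho_L(m,v)\ge c'$ for some $(m,v)$. By Step 2, $\mathcal R(T,\mu_{m,v})\ge c$.
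\end{proof}

\begin{theorem}[$2k$-th moment]\label{thm:main}
Let $k\ge2$ and $d\ge1$. In both the plain and the time-stamped case, the infimum over estimators of degree $n$ is
\[
\inf_T\ \sup_{\mu\in\cM_1}\mathcal R(T,\mu)=
\begin{cases}
1, & n\le k,\\[2pt]
\dfrac{2}{N_{n-k}+1}, & k\le n<2k,\\[8pt]
0, & n\ge2k,
\end{cases}
\]
and it is attained.
\end{theorem}
\begin{proof}
For $n\ge2k$, $\theta_L$ is a function of $S^n$ by Lemma \ref{lem:span}. For $k<n<2k$ combine Lemmas \ref{lem:upper} and \ref{lem:lower}. For $n\le k$ the estimator $0$ has risk at most $1$. Since $S^n$ is then a function of $S^k$ and $N_0=1$, Lemma \ref{lem:lower} gives the matching bound.
\end{proof}

\section{The Case of Degree below $p/2$}
Let $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:hellinger}
Let $\mu,\nu\in\cM$ have the same moments of order less than $p$, let $n<p/2$, and put $j=\lceil p/n\rceil$. In the time-stamped case, the two laws of $S^n$ are at Hellinger distance $O(L^{1-j/2})$.
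\end{lemma}

\begin{theorem}[Number of sample paths]\label{thm:rate}
Let the moments of $\mu,\nu\in\cM$ first differ at order $p$, let $1\le n<p/2$, and put $j=\lceil p/n\rceil$. In both cases, the Hellinger distance between the two laws of $S^n$ lies between two positive multiples of $L^{1-j/2}$ for large $L$.

Consequently, suppose that one of the two laws is chosen by a fair coin, and $S^n$ is observed for $K$ independent streams of that law. The error probability of the best classifier tends to $0$ if and only if $K/L^{j-2}\to\infty$, and to $1/2$ if and only if $K/L^{j-2}\to0$.
\end{theorem}
\begin{proof}
The plain signature is a function of the time-stamped one, so Lemma \ref{lem:hellinger} gives the upper bound in both cases.

A monomial of degree $p$ is a product of $j$ monomials of degree at most $n$. By polarisation there is a polynomial $f$ of degree at most $n$ with $\mu(f^j)\ne\nu(f^j)$. The lower moments of $f$ agree, because $(j-1)n<p$. So the cumulants of $f$ first differ at order $j$, by some $a\ne0$. The variable $L^{-1/2}\sum_i(f(x_i)-\mu(f))$ is a function of $S^n$. At the point $1$, its two characteristic functions have a non-zero limit, and their ratio is
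\[
\exp\bigl(\mathrm i^{\,j}aL^{1-j/2}/j!+O(L^{(1-j)/2})\bigr).
\]
Hence the total variation distance, and so the Hellinger distance, is at least a positive multiple of $L^{1-j/2}$.

Finally, the Hellinger affinity of $K$ copies is $(1-d_H^2/2)^K$. The error probability tends to $0$ exactly when the affinity tends to $0$, and to $1/2$ exactly when it tends to $1$.
\end{proof}

\section{Examples}
\subsection{Toy Example 1: The fourth moment from degree three}
Take a one-dimensional time-stamped walk with $k=2$ and $n=3$, so that $N=3$. The estimator \eqref{eq:T} amounts to two least squares fits.
\begin{enumerate}
\item Regress $x_i^2$ on $1$ and $x_i$. Call the fitted values $a_i$.
\item Regress the residuals on $1$, $i$ and $x_1+\dots+x_{i-1}$. Call the fitted values $a_i'$.
\item Return $\frac1L\sum_ia_i^2+\frac14\sum_i(a_i')^2$.
\end{enumerate}
Its risk is at most $1/2$ for every law in $\cM$, and no function of $S^3$ has a better guarantee. For standard normal increments, \eqref{eq:chi} gives the risk $2/9$.

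In dimension $d$ the time-stamped count is $N_1=d+2$. So degree $k+1$ gives the $2k$-th moment of the first coordinate with risk at most $2/(d+3)$, for every $k\ge2$. The other coordinates may be independent noise: they serve as regressors in the second fit.

\subsection{Toy Example 2: The parity walk}
In \cite[Section 6.2]{Ni}, a walk in $\R^3$ with independent signs as coordinates is compared with a walk in which $x^{(3)}=x^{(1)}x^{(2)}$. The two increment laws have the same mean and covariance. It is inferred there that the empirical mean and covariance cannot separate them, and degree $3$ is used.

In fact degree $2$ is enough. The sum $\sum_i(x_i^{(3)}-x_i^{(1)}x_i^{(2)})$ is a linear functional of $S^2$. It always vanishes for the second walk, and vanishes with probability $4^{-L}\binom{2L}{L}\sim(\pi L)^{-1/2}$ for the first.

These lattice laws are not in $\cM$. Take instead $p\ge3$ signs, either independent or conditioned to have product $1$, and add to each increment an independent vector uniform on a small cube. The two laws are now in $\cM$, and their moments first differ at order $p$. By Remark \ref{rem:classify} and Theorem \ref{thm:rate}, a single long path can be classified with an advantage over guessing that does not tend to zero exactly when $n\ge p/2$. It can be classified with vanishing error exactly when $n\ge p$. For $n<p/2$ the number of paths required is of order $L^{\lceil p/n\rceil-2}$.

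\section{Appendix}
\subsection{Integration by parts}
Fix an admissible sequence. Realise the increments as i.i.d.\ pairs $(x_i,\chi_i)$, where $\chi_i$ is Bernoulli of parameter $\eta$, and $x_i$ is uniform on $Q$ given $\chi_i=1$. Let $\vartheta\ge0$ be a non-zero smooth function supported in the interior of $Q$. Put
\[
\Gamma(F,F')=\sum_i\chi_i\vartheta(x_i)\nabla_iF\cdot\nabla_iF',\qquad \cD F=\sum_i\chi_i\operatorname{div}_i\bigl(\vartheta(x_i)\nabla_iF\bigr).
\]
Then $\E\,\Gamma(F,F')=-\E[F\cD F']$ and $2\Gamma(F,F')=\cD(FF')-F\cD F'-F'\cD F$. Let $\Gamma_L$ be the matrix $(\Gamma(Z^w_L,Z^{w'}_L))_{w,w'\in\Lambda}$, and let $\Delta_L=\det\Gamma_L$.

We now allow letters $f(x)+\chi f'(x)$, where $f$ is a polynomial and $f'$ is smooth and supported in the interior of $Q$. Such a letter has order $2$, and may be given order $1$ if its mean is $O(L^{-1/2})$. Let $\cB$ be the set of sequences that are linear combinations, with coefficients bounded in $L$, of finitely many $L^{-o(w)/2}\Sigma^w$ in these letters.

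The set $\cB$ is an algebra, by the product rule, since a product of two letters has order at most $2$. It is stable under $\cD$, which replaces one letter at a time by a letter of mean zero. Hence it is stable under $\Gamma$ and contains $\Delta_L$. Its elements are bounded in every $L^a$, $2\le a<\infty$. Indeed, splitting off the mean of the last letter and applying Burkholder's inequality gives
\[
\max_{i\le L}\|\Sigma^{(w,f)}_{0,i}\|_a\le CL^{o(f)/2}\max_{i\le L}\|\Sigma^w_{0,i}\|_a .
\]

Fix a smooth $\psi:\R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The functions $\psi_l=(t\,d/dt)^l\psi$ are bounded and vanish on $(-\infty,1]$. Let $\cB_\varepsilon$ be the set of finite sums of terms $\psi_l(\Delta_L/\varepsilon)\Delta_L^{-m}B$, with $l,m\ge0$ and with $B\in\cB$ not depending on $\varepsilon$.

\begin{lemma}\label{lem:ibp}
For $V\in\cB_\varepsilon$ and a multi-index $\gamma$ there is $V'\in\cB_\varepsilon$ such that $\E[\partial^\gamma g(Z_L)V]=\E[g(Z_L)V']$ for all $g\in C_c^\infty$.
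\end{lemma}
\begin{proof}
It suffices to treat one derivative $\partial_w$. Put $F_{w'}=V\Delta_L^{-1}(\operatorname{adj}\Gamma_L)_{ww'}\in\cB_\varepsilon$. By the chain rule, $V\partial_wg(Z_L)=\sum_{w'}F_{w'}\Gamma(g(Z_L),Z_L^{w'})$. So we can take
\[
V'=-\sum_{w'}\bigl(F_{w'}\cD Z_L^{w'}+\Gamma(F_{w'},Z_L^{w'})\bigr).
\]
This lies in $\cB_\varepsilon$, since $\Gamma(\psi_l(\Delta_L/\varepsilon),\cdot)=\psi_{l+1}(\Delta_L/\varepsilon)\Delta_L^{-1}\Gamma(\Delta_L,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Along an admissible sequence, $\Delta_L$ converges in law to an almost surely positive variable.
\end{lemma}
\begin{proof}
Let $h,h'$ run over the centred letters, together with $\tau-1$ in the plain case. The matrix $C_{hh'}=\E[\chi\vartheta\nabla h\cdot\nabla h']$ does not depend on $L$. It is positive definite, because $H_n$ contains no non-zero constant.

The gradient $\nabla_i\Sigma^w$ is $\sum_{w=ufv}\Sigma^u_{0,i-1}\nabla f(x_i)\Sigma^v_{i,L}$. After scaling, the terms with $f=\tau$ carry an extra factor $L^{-1/2}$. By \eqref{eq:donsker}, Chen's identity and the law of large numbers, $\Gamma_L$ converges in law to the matrix with entries
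\[
\int_0^1\sum_{h,h'}C_{hh'}b_h^w(t)b_{h'}^{w'}(t)\,dt,\qquad b^w_h(t)=\sum_{w=uhv}I^u_t\,I^v_{t,1},
\]
where $I^v_{t,1}$ is the iterated integral over $[t,1]$. A null vector $\lambda$ satisfies $\sum_w\lambda_wb^w_h(t)=0$ for all $h$ and $t$. In the plain case, the choice $h=\tau-1$ gives $\lambda_{(\tau-1)}=0$, and we discard this word.

Work in the algebra of words truncated at length $n$, and put $\mathbf I_t=\sum_wI^w_tw$. The condition reads $\langle\lambda,\mathbf I_th\mathbf I_t^{-1}\mathbf I_1\rangle=0$ for every centred letter $h$. We have $\mathbf I_t=\Psi(\mathbf J_t)$, where $\mathbf J_t=\sum_uJ^u_tu$ is the Stratonovich signature, and $\Psi$ is the algebra map that fixes the centred letters and sends $\tau$ to $\tau-\frac12\sum\mu(hh')\,(h,h')$. The map $\Psi$ is the identity plus terms that increase the length. So by Lemma \ref{lem:indep}, the functions $J^u$ are almost surely linearly independent.

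Since $\mathbf J_t$ is group-like, $\mathbf J_th\mathbf J_t^{-1}=\sum_uJ^u_t\,[u_1,[\dots,[u_m,h]\dots]]$. These brackets span the Lie ideal generated by the centred letters, which contains every Lie monomial except $\tau$. Hence $\langle\lambda,\Psi(P)\mathbf I_1\rangle=0$ for each such monomial $P$.

Suppose $\lambda\ne0$, and let $m$ be the greatest length in its support. If $P$ has length $m$, then $\Psi(P)\mathbf I_1$ is $P$ plus longer words, so $\langle\lambda,P\rangle=0$. By the triangularity in (L3), $\lambda$ vanishes on the words of length $m$. This is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tv}}
Let $P_L$ be the law of $Z_L$. Lemma \ref{lem:ibp} with $V=\psi(\Delta_L/\varepsilon)$ gives, for $g\in C_c^\infty$ with $|g|\le1$,
\[
|\E g(Z_L+z)-\E g(Z_L)|\le2\,\PP(\Delta_L<2\varepsilon)+C_\varepsilon|z| .
\]
Let $\phi_\delta$ be the centred Gaussian density of covariance $\delta^2\mathrm{Id}$. By Lemma \ref{lem:nondeg}, $\limsup_L\|P_L-P_L*\phi_\delta\|_{TV}\to0$ as $\delta\to0$. For fixed $\delta$, the laws $P_L*\phi_\delta$ converge in total variation, by \eqref{eq:donsker} and Scheff\'e's lemma. So $(P_L)$ is a Cauchy sequence in total variation, and by \eqref{eq:donsker} its limit is the law of $Z$. \qed

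\subsection{Proof of Lemma \ref{lem:hellinger}}
By the triangle inequality it suffices to compare each law with $(\mu+\nu)/2$. So we may assume that all the laws $\mu_s=(1-s)\mu+s\nu$, $0\le s\le1$, dominate one measure $\eta\Unif(Q)$. They share one alphabet, and all bounds below are uniform in $s$. Let $P_s$ be the law of $Z_L$ under $\mu_s$.

\emph{Step 1: small values of $\Delta_L$.} There are $\varepsilon_0>0$ and $L_0$ with $\PP_s(\Delta_L\ge\varepsilon_0)\ge1/2$ for all $s$ and all $L\ge L_0$. Otherwise Lemma \ref{lem:nondeg} would fail along a subsequence on which $s$ converges.

Take a block of $L'$ consecutive increments and freeze the others. By Chen's identity, for $w\in\Lambda$ the sum $\Sigma^w$ equals the same sum over the block plus a polynomial in the coordinates of the block indexed by shorter words of $\Lambda$. This change of variables has Jacobian $1$. Dropping the terms of $\Gamma_L$ outside the block can only decrease the determinant. Hence
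\[
\Delta_L\ge(L'/L)^{\omega}\,\Delta_{L'}(\text{block}),\qquad \omega=\sum_{w\in\Lambda}o(w).
\]
Using $M$ disjoint blocks of length $\lfloor L/M\rfloor$, which are independent, we get
\[
\PP_s\bigl(\Delta_L<\varepsilon_0(2M)^{-\omega}\bigr)\le2^{-M}\qquad(1\le M\le M_L=\lfloor L/L_0\rfloor).
\]
Choose $\varepsilon=\frac12\varepsilon_0(2M_L)^{-\omega}$. Then $\PP_s(\Delta_L<2\varepsilon)$ is exponentially small in $L$, and $\E_s[\Delta_L^{-m};\Delta_L\ge\varepsilon]$ is bounded for each $m$. So every element of $\cB_\varepsilon$ is bounded in $L^2$.

\emph{Step 2: smoothing.} Let $g\in C_c^\infty$ with $|g|\le1$. Take $\rho\in C^\infty_c$ with integral $1$ and vanishing moments of orders $1,\dots,4j-1$. Put $\delta=L^{-1/4}$ and $g_\delta=\int g(\cdot+\delta z)\rho(z)\,dz$. Then $\partial^\gamma g_\delta=O(\delta^{-|\gamma|})$ uniformly in $g$. For $V\in\cB_\varepsilon$, Lemma \ref{lem:ibp} bounds each derivative of $z\mapsto\E_s[g(Z_L+z)V]$, so Taylor's formula gives
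\begin{equation}\label{eq:smooth}
\E_s[(g_\delta-g)(Z_L)V]=O(\delta^{4j})=O(L^{-j}).
\end{equation}
By Step 1 this also holds for $V=1$.

\emph{Step 3: differentiation in $s$.} Let $Z_L^{i,x}$ be the value of $Z_L$ when $x_i$ is replaced by $x$. Then
\[
\frac d{ds}\E_sg_\delta(Z_L)=\sum_i\E_s\int g_\delta(Z_L^{i,x})\,(\nu-\mu)(dx).
\]
As $\tau$ is constant, the coordinate $w$ of $Z_L^{i,x}-Z_L$ is
\[
L^{-1/2}\sum_{w=uhv}\bigl(L^{-o(u)/2}\Sigma^u_{0,i-1}\bigr)\bigl(h(x)-h(x_i)\bigr)\bigl(L^{-o(v)/2}\Sigma^v_{i,L}\bigr),
\]
with $h$ a centred letter. Expand $g_\delta$ around $Z_L$, with remainder of order $4j$. The remainders contribute $O(L\cdot L^{-2j}\delta^{-4j})=O(L^{1-j})$.

The power $(Z_L^{i,x}-Z_L)^\gamma$ is a polynomial in $x$ of degree at most $n|\gamma|$. For $|\gamma|<j$ this degree is less than $p$, so its integral against $\nu-\mu$ vanishes. For the other $\gamma$, the product rule applied before and after the index $i$ gives
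\[
\sum_i\int(Z_L^{i,x}-Z_L)^\gamma\,(\nu-\mu)(dx)=L^{1-|\gamma|/2}B_\gamma,\qquad B_\gamma\in\cB .
\]
Insert the factor $\psi(\Delta_L/\varepsilon)$, at an exponentially small cost, and apply Lemma \ref{lem:ibp} and \eqref{eq:smooth}. We obtain $V\in\cB_\varepsilon$, not depending on $g$, with
\[
\frac d{ds}\E_sg_\delta(Z_L)=L^{1-j/2}\,\E_s[g(Z_L)V]+O(L^{1-j}).
\]

\emph{Step 4: conclusion.} Put $\bar P=\int_0^1P_s\,ds$. Integrate the last identity, and use \eqref{eq:smooth} with $V=1$ and the Cauchy--Schwarz inequality. For $s\in\{0,1\}$ this gives
\[
|P_s(g)-\bar P(g)|\le CL^{1-j/2}\|g\|_{L^2(\bar P)}+CL^{1-j}.
\]
By approximation in $L^2(P_s+\bar P)$, the bound holds for every measurable $g$ with $|g|\le1$. Take $g=d(P_s-\bar P)/d(P_s+\bar P)$ and put $D^2=\int g^2\,d(P_s+\bar P)$. The left side is $D^2$, and $\|g\|_{L^2(\bar P)}\le D$. So $D^2\le CL^{1-j/2}D+CL^{1-j}$, whence $D=O(L^{1-j/2})$. Since $d_H(P_s,\bar P)\le D$, the triangle inequality completes the proof. \qed

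\end{document}
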